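# Identifying One Block of a Hammerstein System Without the Other: Rates and a Sharp Threshold at Low Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Hammerstein system with $s$ impulse-response coefficients and $m$ basis functions is observed at $N$ instants, under i.i.d. input of known law and correlated sub-Gaussian noise. Both dimensions may grow, subject to $s\log^2(mN)=o(N)$ and a fourth-moment condition. Let $\lambda=N/S$, where $S$ bounds the ratio of the peak output spectrum to the signal power. A polynomial-time estimate recovers the direction of the impulse response with squared error $O(s/\lambda+sm/\lambda^2)$ in probability, and that of the nonlinearity with $s$ and $m$ exchanged. For balanced bases (such as trigonometric or step functions), fixed $S>1$ and $m\to\infty$, the first rate is optimal. In that setting the dynamics can be identified when $\sqrt{sm}\ll N\ll m$, although the nonlinearity cannot be estimated at all. For balanced bases and $s,m,S\to\infty$, the limiting minimax risk of each block is found exactly. For the block of smaller dimension it has a sharp threshold at $N=S\sqrt{sm}$.**

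***Index Terms*—Hammerstein system, minimax risk, phase transition, sample complexity.**

## I. Introduction

A Hammerstein system is a static nonlinearity followed by a linear filter, with the signal between them unmeasured. Parametric methods fit the two blocks jointly, or estimate all products of their coefficients and factor the result [2], [3]. Nonparametric methods recover the nonlinearity as a regression function and the filter by correlation [4].

Hasiewicz and Mzyk [1] combined the two approaches in order to identify each block separately. Their scheme first reconstructs the inner signal, and pays for the separation with slower convergence. For a fixed system, the parametric rate is available by other means [2], [4]. This leaves open the question behind [1]: how much data does one block require when the other is unknown and complex?

We answer it for a filter with $s$ coefficients and a nonlinearity with $m$. Under the assumptions of Section II, which include i.i.d. input of known law, the results are as follows.

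1. At a fixed ratio $S$ of peak output spectrum to signal power, $N\gg s+\sqrt{sm}$ samples suffice to identify the dynamics. This can be a vanishing fraction of the number $s+m$ of unknowns.
2. For balanced bases, fixed $S>1$ and $m\to\infty$, the rate for the dynamics is optimal, while the nonlinearity cannot be estimated from $N\ll m$ samples. Thus the dynamics can be found in a range where the regression function used in [1] is inaccessible.
3. For balanced bases and $s,m,S\to\infty$, we obtain the limiting minimax risk of each block, for every ratio $s/m$. It is attained to any fixed accuracy in polynomial time.

The closest results concern a rank-one matrix observed with independent noise in its entries. There the threshold is that of Baik, Ben Arous and Péché [5], and the error curve is the singular-vector formula of [6]. Cai and Zhang [7] found the separate rates of the two factors and showed that only one of them may be estimable. Exact Bayes errors are studied in [8], [9]. One-sided recovery from order $\sqrt{sm}$ independently sampled entries is proved in [10].

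Our formulas are those of the matrix model. The contribution is to prove that they govern a single Hammerstein record, which to our knowledge is new. Neither direction follows from the matrix results. The $sm$ sample cross-correlations are dependent, and may be built from far fewer than $sm$ outputs. The record also contains information that they discard.

Products over distinct samples were used by Kong and Valiant [11], and self-avoiding products reach the spectral threshold for independent entries in [12]. We analyze such products through an inequality that needs only covariances (Lemma 6). The exact lower bound adapts the idea of Deshpande and Montanari [13] of integrating the error of an algorithm and comparing the result with an entropy.

## II. Statement of the Problem

We observe $(u_t,y_t)$, $t=1,\dots,N$, where
$$y_t=\sum_{i=0}^{s-1}\gamma_i\,\mu(u_{t-i})+z_t. \tag{1}$$
Write $\Gamma(\vartheta)=\sum_j\gamma_je^{\mathrm ij\vartheta}$ and $w_t=\mu(u_t)-E\mu(u_t)$. The Euclidean and Frobenius norms are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|$. A constant $\kappa\ge4$ is fixed, and $s,m\ge2$.

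*Assumption 1:* The input is i.i.d. with known law. The known vector $\phi(u)\in\mathbb R^m$ of basis functions satisfies $E\phi=0$ and $E\phi\phi^T=I$. Also $Ew^2<\infty$, and the vectors $\gamma$ and $c=E[w\phi]$ are nonzero.

*Assumption 2:* $E[w^2(c^T\phi)^2]\le\kappa|c|^4$ and $E[w^4|\phi|^2]\le\kappa m|c|^4$.

*Assumption 3:* The noise is $z_t=\sum_{j\ge0}\omega_j\varepsilon_{t-j}$, with unknown square-summable $\{\omega_j\}$. The $\varepsilon_t$ are i.i.d. and independent of the input, with mean zero, variance one and $E\exp(\varepsilon_t^2/\kappa)\le2$.

*Assumption 4:* The output spectral density satisfies
$$Ew^2\,|\Gamma(\vartheta)|^2+\Big|\sum_j\omega_je^{\mathrm ij\vartheta}\Big|^2\le S|\gamma|^2|c|^2. \tag{2}$$

*Assumption 5:* The numbers $s,m,S$, the input law and the basis may depend on $N$, and $s\log^2(mN)=o(N)$.

The characteristic need not lie in the span of the basis and the constants. If it does not, $c$ describes its projection. Assumption 2 holds for every basis if $|w|\le\kappa^{1/4}|c|$. Always $S\ge1$. For flat spectra and $w=c^T\phi$, the smallest admissible $S$ is one plus the noise-to-signal power ratio.

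We call the basis *balanced* if $|\phi(u)|^2=m$ almost surely. Examples are sine–cosine pairs under uniform input, and any orthonormal basis of the centered step functions on $m+1$ equiprobable cells.

Each block is determined only up to a gain, so we use the loss $\ell(\hat x,x)=\sin^2\angle(\hat x,x)$. Let $\mathcal R_\gamma$ and $\mathcal R_c$ be the minimax expected losses over the systems satisfying Assumptions 1–4, for the given input law and basis.

To treat both blocks together, let $x\in\mathbb R^p$ be the vector to be estimated and $x'\in\mathbb R^{p'}$ the other one. Thus $(x,x',p,p')$ is $(\gamma,c,s,m)$ or $(c,\gamma,m,s)$. Put
$$\lambda=\frac NS,\quad a=\frac p\lambda,\quad b=\frac{p'}\lambda,\quad r=a+ab,\quad \mathcal E=\min\Big\{1,\frac r{1+a}\Big\}. \tag{3}$$

## III. Background of the Approach

Let $Y_t=(y_t,\dots,y_{t+s-1})^T$ and $\phi_t=\phi(u_t)$. Independence of the inputs gives
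$$E[Y_t\phi_t^T]=\gamma c^T. \tag{4}$$
A sample version of this matrix has squared error of order $sm/\lambda$, which can be very large. However, if $X_1,X_2,\dots$ are independent unbiased estimates of it, then $X_1X_2^T\cdots X_{2k-1}X_{2k}^T$ has mean proportional to $\gamma\gamma^T$. Averaging over all choices of distinct factors gives a power iteration in which no product uses the same data twice.

The following heuristic explains (3). If the current vector has squared tangent $\tau$ to $x$, one multiplication gives squared tangent $b(1+\tau)$ to $x'$, and the next gives $a+ab(1+\tau)$ to $x$. A finite fixed point exists exactly when $ab<1$, and its squared sine is $r/(1+a)$. This does not require $b$ to be small.

## IV. Two-Stage Estimation of Either Block

Fix an integer $T\ge1$, and set $k=T\lceil\log p\rceil$ and $B=4Tk$. Cut the record into $B+3$ consecutive segments of length $\lfloor N/(B+3)\rfloor$, numbered from $0$. Let $I_n$ be segment $n$ without its first and last $s-1$ instants, and let $L$ be its size. With $\bar y$ the average output over $I_0$, compute
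$$X_n=\frac1L\sum_{t\in I_n}(Y_t-\bar y\mathbf 1)\phi_t^T,\qquad n=1,\dots,B+2. \tag{5}$$
If $x=c$, replace each $X_n$ by its transpose.

*Stage 1 (Subspace):* Compute
$$P=\operatorname{average}\big(X_{n_1}X_{n_2}^T\cdots X_{n_{2k-1}}X_{n_{2k}}^T\big) \tag{6}$$
over all ordered $2k$-tuples of distinct indices in $\{1,\dots,B\}$. Let $V$ be spanned by the $T$ leading singular vectors of the symmetric matrix $P$, and let $\Pi$ be the projector onto $V$.

*Stage 2 (Direction):* Let $\hat x\in V$ be a leading left singular vector of $\Pi X_{B+1}X_{B+2}^T\Pi$.

*Remark 1:* The sum of the products over all orderings of an index set follows from the sums for its subsets with one index removed. There are $2^B=p^{O(T^2)}$ subsets, so the cost is polynomial for fixed $T$. The procedure uses neither $S$ nor a noise model.

**Theorem 1:** Let Assumptions 1–5 hold and $T=1$. For every basis and every $S$, uniformly over the systems,
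$$\ell(\hat\gamma,\gamma)=O\Big(\frac s\lambda+\frac{sm}{\lambda^2}\Big),\qquad \ell(\hat c,c)=O\Big(\frac m\lambda+\frac{sm}{\lambda^2}\Big)\quad\text{in probability.}$$

*Proof:* See Appendix A.

**Theorem 2:** Let Assumptions 1–5 hold, let the basis be balanced, and let $p\to\infty$, with $S$ arbitrary. For every $\epsilon>0$ there is $T=T(\epsilon,\kappa)$ such that
$$\limsup_{N\to\infty}\big(\sup E\ell(\hat x,x)-\mathcal E\big)\le\epsilon,$$
where the supremum is over the systems.

*Proof:* See Appendix B.

## V. Limits of Separate Identification

At low signal-to-noise ratio, no use of the record improves on Theorem 2.

**Theorem 3:** Let Assumptions 1–5 hold, let the basis be balanced, and let $s,m,S\to\infty$. Then
$$\mathcal R_\gamma=\min\Big\{1,\frac{s(\lambda+m)}{\lambda(\lambda+s)}\Big\}+o(1),\qquad \mathcal R_c=\min\Big\{1,\frac{m(\lambda+s)}{\lambda(\lambda+m)}\Big\}+o(1). \tag{7}$$

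*Proof:* See Appendix C.

Thus both risks tend to one if $N\le(1-\epsilon)S\sqrt{sm}$. If $N\ge(1+\epsilon)S\sqrt{sm}$, the risk for the block of smaller dimension stays below one. Since $S$ may grow arbitrarily slowly, the theorem includes records much shorter than $m$.

For the dynamics, the order of the error is also optimal when the noise is weak.

**Theorem 4:** Let Assumptions 1–5 hold, let the basis be balanced, and let $m\to\infty$ and $S\ge S_0>1$. There is $C=C(S_0)$ such that, for large $N$, every estimate $\tilde\gamma$ satisfies
$$\sup\Pr\Big\{\ell(\tilde\gamma,\gamma)\ge\frac1C\min\Big(1,\frac s\lambda+\frac{sm}{\lambda^2}\Big)\Big\}\ge\frac13.$$
Moreover, $\mathcal R_c\ge1-C\lambda/m-o(1)$.

*Proof:* See Appendix D.

## VI. Example

Let the input take $m+1$ equiprobable values, and let the basis span all centered functions on them. Then $\phi(u)^T\phi(u')=(m+1)\mathbf 1\{u=u'\}-1$. Hence $X_nX_{n'}^T$ correlates the output windows that follow two occurrences of the same input value. The record contains order $N^2/m$ such pairs. At fixed $S$, the condition $N\gg\sqrt{sm}$ says that they greatly outnumber the filter coefficients.

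Take $S>1$ fixed, $s\sim N^{1/4}$ and $m\sim N^{3/2}$. Only a fraction $O(N^{-1/2})$ of the input values is ever applied, and $\mathcal R_c\to1$. Nevertheless, $\ell(\hat\gamma,\gamma)=O(N^{-1/4})$ in probability, and this rate is optimal. No smoothness of $\mu$ is involved.

## VII. Conclusion

An unknown companion block contributes the term $sm/\lambda^2$ to the error bound for either block. The dynamics can therefore be identified long before a complex nonlinearity can. The results require i.i.d. input of known law and a known bound on the filter length. The lower bounds are proved for balanced bases. The exact risk (7) is proved for $s,m,S\to\infty$, and its value at fixed $S$ remains open.

## Appendix

### A. Proof of Theorem 1

The estimate is unaffected by scaling, so take $|\gamma|=|c|=1$. Condition on the noise and on the inputs of segment $0$, and work on the event of Lemma 5. The $X_n$ are then independent with mean $xx'^T$. Put
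$$\xi_n=\frac{X_n-xx'^T}{B-2k},\qquad \zeta_n=\xi_n^Tx,\qquad F_n=(I-xx^T)\xi_n,$$
and let $\xi,\zeta,F$ be their sums over $n\le B$.

*An algebra of products.* Consider matrix-valued polynomials $f=\sum_Jf_J$, where $J\subset\{1,\dots,B\}$ and $f_J$ depends only on the $\xi_n$ with $n\in J$, linearly in each. The degree of $f_J$ is the size of $J$. Distinct terms are orthogonal for the norm $\|f\|_2=(E|f|^2)^{1/2}$. Define the associative product
$$h\diamond f=\sum_{J\cap J'=\emptyset}h_Jf_{J'}.$$
Let $\|h\|_\diamond$ be the least constant such that $\|h\diamond f\|_2\le\|h\|_\diamond\|f\|_2$ whenever $\deg h+\deg f\le2k$.

Set $X=xx'^T+\xi=x(x'+\zeta)^T+F$ and $W=X\diamond X^T$. Expanding (6) shows that the degree-$j$ part of $P$ is that of $W^{\diamond k}$ multiplied by
$$\frac{(B-2k)^j}{B(B-1)\cdots(B-j+1)}\le1. \tag{8}$$
Both constant terms equal $xx^T$. Hence every bound on the $\|\cdot\|_2$ norm of a linear function of $W^{\diamond k}-xx^T$ also holds for $P-xx^T$.

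We have $W=(1+\alpha)xx^T+x\beta^T+\beta x^T+\Delta$, where
$$\alpha=2x'^T\zeta+\zeta^T\diamond\zeta,\qquad \beta=F\diamond(x'+\zeta),\qquad \Delta=F\diamond F^T.$$

Suppose that $r$ is bounded. Lemmas 5 and 6(b) give $\|F\|_\diamond^2\le\bar a$, $\|F^T\|_\diamond^2\le\bar b$ and
$$\|\zeta\|_\diamond^2\le\bar b+Ck\sqrt{p'}/\lambda\le C(1+b).$$
By independence, $E(\zeta^T\diamond\zeta)^2\le Cp'/\lambda^2$. For unit $e$, also $E(e^TFx')^2\le v$ and $E(e^TF\diamond\zeta)^2\le2v\bar b$. Applying Lemma 6(a) to the homogeneous parts of $\alpha$ and $\beta^T$, we obtain
$$\begin{gathered}\|\Delta\|_\diamond\le\rho:=(\bar a\bar b)^{1/2},\qquad \|\beta\|_\diamond\le C\sqrt r,\qquad \|\beta\|_2^2\le\bar a(1+\bar b),\\ \|\alpha\|_\diamond+\|\beta^T\|_\diamond\le\eta:=Ck\sqrt r\,p^{-1/4}.\end{gathered} \tag{9}$$

*The iteration.* Suppose further that $\rho$ is bounded away from one from below, and that $k\eta$ is small. Write $W^{\diamond j}x=xf_1^j+f_\perp^j$ with $f_\perp^j\perp x$. Then $f_1^0=1$, $f_\perp^0=0$ and
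$$f_1^{j+1}=f_1^j+\alpha\diamond f_1^j+\beta^T\diamond f_\perp^j,\qquad f_\perp^{j+1}=\beta\diamond f_1^j+\Delta\diamond f_\perp^j.$$
Let $M=\max_{j\le k}\|f_1^j\|_2$. The second equation gives $\|f_\perp^j\|_2\le C\sqrt rM$, and the first then gives $\|f_1^j-1\|_2\le Ck\eta M$. Hence $M\le2$.

It follows that $f_\perp^k$ differs from $\sum_{j<k}\Delta^{\diamond j}\diamond\beta$ by at most $Ck\eta$ in norm. The $j$th summand has only degrees $2j+1$ and $2j+2$, so the summands are orthogonal. Therefore
$$\|f_1^k-1\|_2\le Ck\eta,\qquad \|f_\perp^k\|_2\le\Big(\frac{\bar a(1+\bar b)}{1-\rho^2}\Big)^{1/2}+Ck\eta. \tag{10}$$
The compression $U^j$ of $W^{\diamond j}$ to $x^\perp$ satisfies $U^{j+1}=\Delta\diamond U^j+\beta\diamond(f_\perp^j)^T$, because $W^{\diamond j}$ is symmetric. Thus $\|U^k\|_2\le\rho^k\sqrt p+Cr$, and
$$\|P-xx^T\|_2\le C(\sqrt r+k\eta)+\rho^k\sqrt p. \tag{11}$$

Now let $T=1$. The theorem is trivial unless $r$ is below a small constant. In that case $k\eta\le C\sqrt r$ is small and $\rho^2\le Cr\le e^{-1}$. Since $k\ge\log p$, we have $\rho^k\sqrt p\le C\rho$, so $E|P-xx^T|^2\le Cr$. With $\sigma_j$ denoting singular values,
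$$\operatorname{dist}(x,V)\le|Px-x|+\sigma_2(P)\le2|P-xx^T|.$$
Markov's inequality completes the proof. ∎

### B. Proof of Theorem 2

We may assume $\mathcal E\le1-\epsilon$. Since $1-\mathcal E=(1-ab)_+/(1+a)$, this gives $a\le1/\epsilon$ and $ab\le1-\epsilon$.

By Lemma 5, $\rho^2=\theta^2ab+o(1)$ with $\theta=(1-1/(2T))^{-2}$. For large fixed $T$ we thus have $\rho^2\le1-\epsilon/2$ eventually, $\rho^k\sqrt p\to0$ and $k\eta\to0$. By (10), $x^TPx\to1$ in probability. Concavity of $\tau/(1+\tau)$ and (10) then give
$$E\ell(Px,x)\le\frac{\theta a+\theta^2ab}{1+\theta a}+o(1).$$
The fraction tends to $\mathcal E$ as $T\to\infty$, uniformly in the range considered. Next,
$$\operatorname{dist}(x,V)\le\ell(Px,x)^{1/2}+\frac{\sigma_{T+1}(P)}{|Px|},\qquad \sigma_{T+1}(P)\le\frac{|P-xx^T|}{\sqrt T}.$$
By (11), $\limsup E|P-xx^T|^2$ is bounded in terms of $\epsilon$ and $\kappa$ alone. For large $T$, therefore, $E\operatorname{dist}^2(x,V)\le\mathcal E+\epsilon+o(1)$.

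It remains to treat Stage 2. For unit $e$ we have $\xi_n^Te=(e^Tx)\zeta_n+F_n^Te$. Lemma 5 yields
$$BE(x'^T\xi_n^Te)^2\le Cv,\qquad B^2|\operatorname{Cov}(\xi_n^Te)|^2\le C(p'/\lambda^2+v\bar b).$$
Consequently, for fixed unit vectors $e_1,e_2$,
$$E\big[e_1^T(X_{B+1}X_{B+2}^T-xx^T)e_2\big]^2\le CB^2r/\sqrt p\to0.$$
The space $V$ has fixed dimension and is conditionally independent of these two matrices. So the matrix in Stage 2 differs from $\Pi xx^T\Pi$ by $o(1)$ in probability. This implies $\ell(\hat x,x)\le\operatorname{dist}^2(x,V)+o(1)$ in probability. The loss is bounded, and the result follows. ∎

### C. Proof of Theorem 3

Theorem 2 gives the upper bound. For the lower bound we pass to subsequences.

The case $r\to0$ is trivial. If $r\to\infty$, lengthen the record until $r$ is asymptotic to an arbitrarily large constant. This preserves Assumption 5 and cannot increase the risk, and $\mathcal E\ge r/(1+r)$. It therefore suffices to treat
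$$a\to a_0,\qquad ab\to d,\qquad 0<a_0+d<\infty.$$
Then $\lambda\to\infty$ and $p\asymp\lambda^2/(\lambda+p')$.

If $x=c$ and $\log s>\sqrt S$, Assumption 5 gives $b\to0$. Restricting the filter to $\lfloor e^{\sqrt S}\rfloor$ coefficients then changes neither $a_0$ nor $d=0$. So for $x=c$ we may assume $\log s=o(S)$.

*Step 1 (Prior).* Let $\mu=c^T\phi$ and $x'\sim\mathcal N(0,I/p')$. Independently, let $x$ be uniform on the unit sphere. If $x=\gamma$, condition it on $\sup|\Gamma|^2\le K$. Here $K\to\infty$ and $K=o(S)$. The conditioning event has probability $e^{-o(p)}$. This follows from Lemma 7(a), since the Gaussian vector there has squared norm below $1/2$ with probability at most $e^{-p/C}$.

The noise is Gaussian, chosen according to two cases.

- *Case A: $p'=o(N)$.* The noise is white with variance $S-1$. Let $K$ grow so slowly that $K(\lambda+p')=o(N)$.
- *Case B: $N=O(p')$.* Then $x=\gamma$, $b\to\infty$ and $a_0=0$. The noise has spectral density $S-|\Gamma|^2$, and is a finite moving average by Fejér–Riesz factorization.

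In both cases $Ey_t^2=S$ under the prior. Lemma 7(a) gives $\sup|\Gamma|^2=O(\log s)$ in probability when $x'=\gamma$. With Lemma 7(b), Assumptions 1–4 therefore hold with probability tending to one, with $(1+o(1))S$ in place of $S$. One may run the construction at $(1-\delta)S$ and let $\delta\to0$. Hence it suffices to bound the Bayes risk below by $\mathcal E-o(1)$.

Let $\mathcal D$ consist of $y=(y_1,\dots,y_N)$ and $u=(u_{2-s},\dots,u_N)$. Write $y_t=x^T\mathcal X_tx'+z_t$. The matrix $\mathcal X_t$ depends on $u_{t-s+1},\dots,u_t$ and has centered orthonormal entries. Thus $y=Dx'+z$, where $D$ has rows $x^T\mathcal X_t$ and $E[D^TD\mid x]=NI$.

Introduce an auxiliary observation
$$\chi_\nu=x+g/\sqrt{\nu p},\qquad \nu>0,$$
with $g\sim\mathcal N(0,I)$ independent of everything else.

Put $\psi(t)=t/(a_0t+d)$, extended continuously to $t=0$. For $t\in[0,1]$ define $q=q(t,\nu)\in(0,1)$ and $G$ by
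$$\frac q{1-q}=\nu+t\psi(tq),\qquad G(t,\nu)=q\psi(tq). \tag{12}$$
The left side of the equation is convex in $q$. The right side is bounded, concave and positive at zero. So the root is unique and simple. Implicit differentiation gives
$$\partial_tq=\big(\psi(tq)+tq\psi'(tq)\big)\partial_\nu q=\partial_\nu G. \tag{13}$$

*Step 2 (Attainable correlations).* Fix $t\in(0,1]$ and $\nu>0$, and put $q'=tq/(tq+b)$. We claim that there are unit vectors $e,e'$, computed from $\chi_\nu$ and the first $\lfloor tN\rfloor$ samples, such that
$$E[e^Tx]\ge\sqrt q-o(1),\qquad E[(e^Tx)(e'^Tx')]\ge(1-o(1))\sqrt{qq'}. \tag{14}$$
Replacing $(a,b)$ by $(a/t,b/t)$ reduces the claim to $t=1$. Condition on an admissible system and on the event of Lemma 5, and first suppose $|x'|=1$. Norms now include expectation over $g$. For weights $\pi_j\in[0,1]$ define
$$f^0=\chi_\nu,\qquad f^{j+1}=(1-\pi_j)W\diamond f^j+\pi_j\chi_\nu.$$
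The bounds (9) do not require $\rho<1$, and $\eta\to0$. So for fixed $j$ we have $\|f^j-x-\bar f^j\|_2\to0$, where
$$\bar f^0=\chi_\perp:=(I-xx^T)\chi_\nu,\qquad \bar f^{j+1}=(1-\pi_j)(\beta+\Delta\diamond\bar f^j)+\pi_j\chi_\perp.$$
Each term of $\bar f^j$ is either linear in $g$, or free of $g$ and of positive degree. Hence $\beta$, $\Delta\diamond\bar f^j$ and $\chi_\perp$ are orthogonal. As $N\to\infty$ and then $T\to\infty$, the quantity $\|\bar f^j\|_2^2$ is therefore bounded by $\tau_j$, where
$$\tau_0=1/\nu,\qquad \tau_{j+1}=(1-\pi_j)^2(a_0+d+d\tau_j)+\pi_j^2/\nu.$$
The best weight gives $1/\tau_{j+1}=\nu+1/(a_0+d+d\tau_j)$. Then $1/(1+\tau_j)$ increases to the root $q$ of (12).

Take $f=f^j$ and $f'=X^T\diamond f$. Since $\|X^T\|_\diamond\le C\sqrt{1+b}$, the vector $f'$ differs by $o(\sqrt{1+b})$ in norm from the orthogonal sum $x'+\zeta+F^T\diamond\bar f^j$. Also $x'^T\zeta$ and $(Fx')^T$ have $\diamond$-norm at most $\eta$. Letting $j$ and $T$ grow slowly enough, we obtain
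$$\|f\|_2^2\le\frac{1+o(1)}q,\qquad \|f'\|_2^2\le\frac{1+o(1)}{q'},\qquad \|x^Tf-1\|_2+\|x'^Tf'-1\|_2\to0.$$

Replace each $\diamond$-product of factors $X,X^T$ by the corresponding average over distinct segments. This turns $f,f'$ into statistics, and the bounds persist by (8). They also persist for $|x'|=1+o(1)$. Indeed, for fixed $j$ and $T$ this multiplies finitely many terms by $1+o(1)$. Those in $f$ have bounded norm, and those in $f'$ have norm $O(\sqrt{1+b})$ and bounded component along $x'$.

Put $e=f/|f|$ and $e'=f'/|f'|$. There is an event $\Omega$ of probability tending to one on which the above conditioning holds and $x^Tf,\ x'^Tf'\ge1-o(1)$. By the Cauchy–Schwarz inequality,
$$E\frac{\mathbf 1_\Omega}{|f||f'|}\ge\frac{\Pr(\Omega)^2}{E[\mathbf 1_\Omega|f||f'|]}\ge(1-o(1))\sqrt{qq'}.$$
Lemma 7(d), applied given $(x,u,g)$, yields $E(e'^Tx')^2\le\min\{1,(1+C\lambda)/p'\}\le C/(1+b)$. So the complement of $\Omega$ contributes $o(\sqrt{q'})$. This proves the second inequality in (14). The first follows in the same way from $f$ alone.

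*Step 3 (Information in the record).* We show that
$$\frac2pI(x;\mathcal D\mid\chi_\nu)\le\int_0^1[\psi(t)-G(t,\nu)]\,dt+o(1). \tag{15}$$
In terms of differential entropies, the information is $h(y\mid u,\chi_\nu)-h(y\mid u,x)$.

For $n>tN+s$, predict $y_n$ by $\sqrt{qq'}\,e^T\mathcal X_ne'$. The matrix $\mathcal X_n$ is independent of $(e,e',x,x',z)$. By (14), the mean squared error is at most $S-(1-o(1))qq'$. Note that $qq'/a\to G(t,\nu)$. Apply the chain rule and the Gaussian bound on entropy, using a finite grid of values of $t$ that is then refined. This gives
$$h(y\mid u,\chi_\nu)\le\frac N2\log(2\pi eS)-\frac p2\int_0^1G(t,\nu)\,dt+o(p).$$

Given $(u,x)$, the vector $y$ is Gaussian. Write its covariance as $S(I+A)$. For (15) it remains to prove
$$-E\log\det(I+A)\le p\int_0^1\psi(t)\,dt+o(p). \tag{16}$$
We use the matrices $H,\Phi,\Xi$ of Lemma 7.

In Case A, put $M=D^TD/(p'S)$, so that $EM=I/b$. A second-order expansion of the logarithm at $1+1/b$ gives
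$$\begin{aligned}E\log\det(I+A)&\ge N\log(1-1/S)+E\log\det(I+M)\\&\ge-\lambda-CN/S^2+p'\log(1+1/b)-\tfrac12E|M-EM|^2.\end{aligned}$$
We have $E|D^TD-NI|^2\le CKNp'^2$. For $x=\gamma$, expand $D^TD=\sum_{t,t'}(H^TH)_{tt'}\phi_t\phi_{t'}^T$ into orthogonal terms to get the bound $2m^2|H^TH|^2\le2m^2KN$. For $x=c$, each entry $\sum_tw_{t-i}w_{t-i'}$ has variance at most $NEw^4\le3N$ under the prior.

The error terms are thus $O(KN/S^2)=O(K\lambda^2/N)=o(p)$. Finally,
$$\lambda-p'\log(1+1/b)=p\int_0^1\frac{t\,dt}{at+ab},$$
which proves (16) in this case.

In Case B, $A=H\Xi H^T/S$. Hence $EA=0$ and $A\succeq-(K/S)I$. By Lemma 7(c),
$$-E\log\det(I+A)\le\frac{E|A|^2}{2(1-K/S)}\le\frac{N^2+KN}{2mS^2(1-K/S)}=\frac p{2d}+o(p).$$
This is (16), since $\psi(t)=t/d$.

*Step 4 (Integration).* The Gaussian channel bound gives $I(x;\chi_\nu)\le\frac p2\log(1+\nu)$. This is an equality up to $o(p)$. To see it, recall the following form of Fano's inequality. If an event has probability $p_1$ under a joint law and at most $p_0$ under the product of its marginals, then
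$$p_1\log(1/p_0)\le I+\log2, \tag{17}$$
where $I$ is the mutual information. Apply it to $\{x^T\chi_\nu\ge\delta|\chi_\nu|\}$ with $0<\delta<\sqrt{\nu/(1+\nu)}$. Here $p_1\to1$, while the spherical cap bound gives $p_0\le e^{o(p)}(1-\delta^2)^{(p-1)/2}$.

Let $\operatorname{mmse}(\nu)=E|x-E[x\mid\mathcal D,\chi_\nu]|^2$. The identity of [14], applied conditionally on $\mathcal D$, states that
$$\frac{d}{d\nu}I(x;\mathcal D,\chi_\nu)=\frac p2\operatorname{mmse}(\nu).$$
Fix $0<2\nu_0<\nu_1$. Use $I(x;\mathcal D,\chi_{\nu_1})\ge I(x;\chi_{\nu_1})$ and (15) at $\nu_0$. Then use (13) and $q(0,\nu)=\nu/(1+\nu)$. We get
$$\begin{aligned}\int_{\nu_0}^{\nu_1}\operatorname{mmse}(\nu)\,d\nu&\ge\log\frac{1+\nu_1}{1+\nu_0}-\int_0^1[\psi(t)-G(t,\nu_0)]\,dt-o(1)\\&=\int_{\nu_0}^{\nu_1}[1-q(1,\nu)]\,d\nu-\int_0^1[\psi(t)-G(t,\nu_1)]\,dt-o(1).\end{aligned}$$
The last integral tends to zero as $\nu_1\to\infty$.

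By (14), the estimate $\sqrt q\,e$ shows that $\operatorname{mmse}(\nu)\le1-q(1,\nu)+o(1)$. Use this on $[2\nu_0,\nu_1]$ and monotonicity on $[\nu_0,2\nu_0]$. Letting $N\to\infty$ and then $\nu_1\to\infty$ gives
$$\liminf\operatorname{mmse}(\nu_0)\ge1-q(1,2\nu_0).$$

For any unit estimate $\tilde x$ based on $\mathcal D$, the vector $\tilde x\tilde x^T\chi_{\nu_0}$ has mean squared error $E\ell(\tilde x,x)+1/(\nu_0p)$. So the same lower bound holds for the Bayes risk. By (12), the limit of $q(1,2\nu_0)$ as $\nu_0\to0$ is at most $(1-d)_+/(1+a_0)$. This is the limit of $1-\mathcal E$. ∎

### D. Proof of Theorem 4

Let $x=\gamma$ and $n=s-1$. Draw $\delta\sim\mathcal N(0,I_n/n)$ conditioned on $\sup|\sum_j\delta_je^{\mathrm ij\vartheta}|\le6$. By Lemma 7(a), this event has probability at least $e^{-5n}$. Put $\gamma=(1,\epsilon\delta)$, and independently take $c\sim\mathcal N(0,I/m)$ and $\mu=c^T\phi$. Let the noise be Gaussian with spectral density $(1+S)/2-|\Gamma|^2$.

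Take $\epsilon\le1/6$ so small, depending on $S_0$, that $||\Gamma|^2-1|\le(S-1)/10$. The noise density then lies between $0.4(S-1)$ and $0.6(S-1)$, and (2) holds whenever $|c|^2\ge2/3$. By Lemma 7(b), the system is admissible with probability tending to one.

Given $(u,\delta)$, the output is centered Gaussian with covariance
$$\Sigma=\tfrac12(1+S)I+H\Xi H^T\succeq(S/C)I.$$
Let the subscript $0$ refer to $\delta=0$. The divergence between the two Gaussian laws is at most $C|\Sigma-\Sigma_0|^2/S^2$. Moreover,
$$\Sigma-\Sigma_0=(H-H_0)\Xi H^T+H_0\Xi(H-H_0)^T.$$
Lemma 7(c) therefore gives $I(\delta;\mathcal D)\le C\epsilon^2\lambda^2/m$.

If $c$ is also revealed, the means and the covariances each differ by at most $C\epsilon^2N$ in expected squared norm. Hence also $I(\delta;\mathcal D)\le C\epsilon^2\lambda$. Together these give $I(\delta;\mathcal D)\le C\epsilon^2s/r$. Choose $\epsilon^2$ as a small constant multiple of $\min(1,r)$, so that $I(\delta;\mathcal D)\le n$.

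Two filters in the support of the prior satisfy $\sin\angle(\gamma,\bar\gamma)\ge\epsilon|\delta-\bar\delta|/2$. Put $\varrho=e^{-10}$. For fixed $\tilde\gamma$, the event $\ell(\tilde\gamma,\gamma)\le\epsilon^2\varrho^2/16$ confines $\delta$ to a ball of radius $\varrho$. Its prior probability is at most $e^{5n}(\sqrt e\varrho)^n\le e^{-4n}$. By (17), any estimate achieves this accuracy with probability at most $(n+\log2)/(4n)<1/2$. This proves the first assertion.

For the second, take $\epsilon=0$. Lemma 7(d) gives $E(\tilde c^Tc)^2\le(1+C\lambda)/m$ for every unit estimate $\tilde c$, and $|c|\to1$ in probability. ∎

### E. Technical Lemmas

We use a consequence of Bernstein's inequality: the supremum of a trigonometric polynomial of degree at most $n$ is at most twice its maximum modulus on $7n$ equally spaced points. The covariance of a matrix means that of the vector of its entries.

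**Lemma 5:** Let $|\gamma|=|c|=1$, fix $T$, and condition on the noise and the inputs of segment $0$. The $X_n$ are independent with mean $xx'^T$. With probability tending to one, uniformly over the systems, the following hold for all $n$, with $v=C\sqrt p/\lambda$:
$$\begin{gathered}B\|\operatorname{Cov}F_n\|\le v,\qquad B\|EF_n^TF_n\|+2kv\le\bar a,\qquad B\|E\xi_n\xi_n^T\|+2kv\le\bar b,\\ B|\operatorname{Cov}\zeta_n|\le C\sqrt{p'}/\lambda,\qquad BE(x'^T\zeta_n)^2\le C/\lambda.\end{gathered}$$
For $T=1$ one can take $\bar a=Ca$ and $\bar b=C(a+b)$. For a balanced basis and $p\to\infty$ one can take
$$\bar a=(\theta+o(1))a,\qquad \bar b=(\theta+o(1))b+o(a),\qquad \theta=(1-1/(2T))^{-2}.$$

*Proof:* We use the orientation (5). Put $\tilde Y_t=Y_t-\bar y\mathbf 1$. Then
$$\tilde Y_t=\sum_{|j|<s}g_jw_{t+j}+Z_t,\qquad (g_j)_i=\gamma_{i-j},$$
where $Z_t$ is fixed by the conditioning. Different $X_n$ involve disjoint sets of inputs. This gives independence, and the mean follows from $E\phi=0$ and $g_0=\gamma$.

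We first show that, with probability tending to one,
$$\frac1L\sum_{t\in I_n}E\tilde Y_t\tilde Y_t^T\preceq S'I\quad\text{for all }n,\qquad S\le S'=(1+o(1))S. \tag{18}$$
Extend by zeros the $L+s-1$ noise samples entering $X_n$. Let $M$ be the sum of the outer products of all their windows of length $s$. This Toeplitz matrix dominates the sum over the $L$ complete windows. Its mean exceeds $L$ times the covariance of a noise window by at most $2sSI$.

The norm of $M-EM$ is at most the supremum of its symbol. At each frequency, that symbol is a centered quadratic form in $\varepsilon$ whose matrix $A$ has $\|A\|\le2sS$ and $|A|^2\le4sLS^2$. The Hanson–Wright inequality [15], extended to infinite sums by truncation, bounds the probability of a deviation $\tau$ by
$$2\exp\big(-C^{-1}\min\{\tau^2/|A|^2,\ \tau/\|A\|\}\big).$$
Assumption 5 gives $L/(s\log(mN))\to\infty$. A union bound over $7s$ frequencies and all segments therefore yields $\|M-EM\|=o(LS)$. The centering error adds a vector with expected squared norm $sE(\bar y-Ey)^2\le sS/L=o(S)$. With (2), this proves (18).

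Now put $D_t=\tilde Y_t\phi_t^T-\gamma c^T$. We have
$$D_t=(\tilde Y_t-\gamma w_t)\phi_t^T+\gamma(w_t\phi_t-c)^T,$$
and $\tilde Y_t-\gamma w_t$ is independent of $u_t$. For a test matrix $A$ and $j\ne0$, only the terms depending on exactly the pair $u_t,u_{t+j}$ are correlated. Hence
$$\operatorname{Cov}(\langle A,D_t\rangle,\langle A,D_{t+j}\rangle)=(g_j^TAc)(g_{-j}^TAc).$$
For every $\delta>0$ it follows that
$$L\operatorname{Var}\langle A,X_n\rangle\le(1+\delta)S'|A|^2+(1+\delta^{-1})\gamma^TAQA^T\gamma+(Ac)^T\Lambda Ac, \tag{19}$$
where $Q=E[w^2\phi\phi^T]$ and $\Lambda=\sum_{0<|j|<s}(1-|j|/L)g_jg_{-j}^T$.

Since $Ew^2\ge1$, we have $|\Gamma|^2\le S$. The matrix $\sum_jg_jg_j^T$ is Toeplitz with symbol $|\Gamma|^2$, so $\|\Lambda\|\le S$. The number $g_j^Tg_{-j}$ is the autocorrelation of $\gamma$ at lag $2j$, so Parseval's identity gives $|\operatorname{tr}\Lambda|\le\sqrt{sS}$. Assumption 2 gives $c^TQc\le\kappa$, $\operatorname{tr}Q\le\sqrt\kappa\,m$ and
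$$|Q|^2=E[w_1^2w_2^2(\phi_1^T\phi_2)^2]\le E[w^4|\phi|^2]\le\kappa m.$$

Write $\tilde X=\sqrt L(X_n-\gamma c^T)$. Summing (19) over orthonormal test matrices gives
$$\|E\tilde X\tilde X^T\|\le CSm,\qquad \|E\tilde X^T\tilde X\|\le S'\big[(1+2m^{-1/4})s+Cm^{3/4}\big].$$
For the second bound take $\delta=m^{-1/4}$ and use $\sqrt s\le\delta s+1/\delta$. For a balanced basis the first improves to $S'(m+1)$, because $E|D_t^Te|^2\le mE(e^T\tilde Y_t)^2$.

For $\tilde F=(I-\gamma\gamma^T)\tilde X$ the term with $Q$ vanishes, and we may let $\delta\to0$. Thus
$$\|\operatorname{Cov}\tilde F\|\le2S',\qquad \|E\tilde F^T\tilde F\|\le S'(s+\sqrt s+1).$$
Finally, (19) with $\delta=1$ gives
$$\|\operatorname{Cov}\tilde X\|\le CS\sqrt m,\qquad \operatorname{Cov}(\tilde X^T\gamma)\preceq3S'I+2Q,\qquad \operatorname{Cov}(\tilde Xc)\preceq CSI.$$

Multiply these bounds by $B/(L(B-2k)^2)$. This factor is at most $C/N$, and equals $(\theta+o(1))/N$ if $p\to\infty$. Since $kv=Cak/\sqrt p$, the assertions for $x=\gamma$ follow. Those for $x=c$ follow by transposition and $F_n^TF_n\preceq\xi_n^T\xi_n$. ∎

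The next lemma is an analogue, for independent matrices, of the bounds for creation operators and Wick products of Gaussian variables.

**Lemma 6:** In the algebra of Appendix A:

(a) If $h$ is homogeneous of degree $j$, then $\|h\|_\diamond^2\le\binom{2k}j\|Eh^Th\|$.

(b) If $h=\sum_nh_n$ is homogeneous of degree one, then $\|h\|_\diamond^2\le\|Eh^Th\|+2kB\max_n\|\operatorname{Cov}h_n\|$.

*Proof:* It suffices to treat vector-valued $f$. By independence,
$$\sum_{J\cap J'=\emptyset}E|h_Jf_{J'}|^2\le\|Eh^Th\|\,\|f\|_2^2. \tag{20}$$
Each orthogonal component of $h\diamond f$ is a sum of at most $\binom{2k}j$ of these products. The Cauchy–Schwarz inequality gives (a).

In (b), the diagonal terms are bounded by (20). The other terms are $E\langle h_nf_{J\cup\{n'\}},h_{n'}f_{J\cup\{n\}}\rangle$, with $n\ne n'$ outside $J$. Condition on the variables indexed by $J$ and define
$$t^n_{ill'}=E\big[(h_n)_{il}(f_{J\cup\{n\}})_{l'}\big].$$
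The conditional value of the cross term is
$$\sum_{i,l,l'}t^n_{ill'}t^{n'}_{il'l}\le\tfrac12\big(|t^n|^2+|t^{n'}|^2\big).$$
For any scalar $Z$ we have $|E[h_nZ]|^2\le\|\operatorname{Cov}h_n\|EZ^2$. After averaging over the conditioning, this gives $E|t^n|^2\le\|\operatorname{Cov}h_n\|\,\|f_{J\cup\{n\}}\|_2^2$. There are at most $B$ choices of $n'$, and each term of $f$ arises as $f_{J\cup\{n\}}$ in at most $2k$ ways. ∎

**Lemma 7:** Let the basis be balanced. Let $\Phi$ have rows $\phi_t^T$, $2-s\le t\le N$, and put $\Xi=\Phi\Phi^T/m-I$. Let $H$ be the $N\times(N+s-1)$ convolution matrix of $\gamma$, so that $|H|^2=N|\gamma|^2$ and $HH^T$ is Toeplitz with symbol $|\Gamma|^2$.

(a) If $g\sim\mathcal N(0,I_n/n)$ and $t\ge2$, then $\Pr\{\sup|\sum_jg_je^{\mathrm ij\vartheta}|\le3t\}\ge(1-2e^{-t^2/2})^{14n}$.

(b) If $m\to\infty$ and $c$ is $\mathcal N(0,I/m)$ or uniform on the sphere, then $w=c^T\phi$ satisfies Assumption 2 with probability tending to one.

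(c) For fixed matrices $H_1,H_2$, $\ E|H_1\Xi H_2^T|^2\le(|H_1|^2|H_2|^2+|H_1H_2^T|^2)/m$.

(d) Let $y=Dx'+z$, where $D$ is fixed, $x'\sim\mathcal N(0,I/p')$, and $z$ is independent Gaussian noise with covariance at least $\sigma^2I$. Every unit estimate $e'$ satisfies $E(e'^Tx')^2\le1/p'+|D|^2/(\sigma^2p'^2)$.

*Proof:* (a) Šidák's inequality [16] states that $\Pr\{\max_i|Z_i|\le t\}\ge\prod_i\Pr\{|Z_i|\le t\}$ for centered jointly Gaussian variables. Apply it to the real and imaginary parts at $7n$ equally spaced frequencies.

(b) Both conditions reduce to $Ew^4\le\kappa|c|^4$, which is invariant under scaling. For Gaussian $c$, the values $c^T\phi_1$ and $c^T\phi_2$ are standard normal given the inputs, with correlation $\Xi_{12}$. Thus $E[w^4\mid c]$ has mean $3$ and variance $E[72\Xi_{12}^2+24\Xi_{12}^4]\le96/m$. Also $|c|\to1$ in probability.

(c) The diagonal of $\Xi$ is zero. Its entries above the diagonal are centered and uncorrelated, with variance $1/m$. Hence $E(e_1^T\Xi e_2)^2\le(|e_1|^2|e_2|^2+(e_1^Te_2)^2)/m$. Sum over the rows of $H_1$ and $H_2$.

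(d) The posterior covariance of $x'$ lies between $(p'I+D^TD/\sigma^2)^{-1}$ and $I/p'$. The expected squared norm of the posterior mean is the trace of the difference between the prior and posterior covariances. This trace is at most $|D|^2/(\sigma^2p'^2)$. ∎
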